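\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}_T}

\title{Online Kernel Learning from Two Noisy Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an online learner that sees only noisy copies of each instance and is scored on the clean one. Cesa-Bianchi, Shalev-Shwartz and Shamir proved that one copy is not enough, and that an unbounded random number of copies is enough for analytic losses. We prove that \emph{two} copies are enough for every convex Lipschitz loss and every dot-product or radial kernel, provided the noise law is not tailored to the current example. Either the law is fixed and the examples are adversarial, or the examples are i.i.d.\ and the law changes adversarially. The noise is unknown and needs only zero mean and bounded variance. The algorithm runs in polynomial time, and its regret does not depend on the dimension. We also find the optimal rates in two central cases. For the hinge loss, the minimax regret is $\Theta(T\log\log T/\log T)$ with polynomial and Gaussian kernels. For least squares with a Gaussian kernel it is $T^{1/2+o(1)}$ under sub-Gaussian noise, $T^{3/4+o(1)}$ under bounded variance, and $T^{1-\alpha/4+o(1)}$ for tail exponents $\alpha\in(1,2)$. The lower bounds hold even for a learner that knows the noise law and receives any fixed number of copies.
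\end{abstract}

\section{Introduction}

A predictor trained on imprecise measurements is usually wanted for the underlying true quantities. Unless the loss and the kernel are both linear, even zero-mean measurement error biases the training, and the bias does not shrink as examples accumulate. Repeating a measurement helps, but repetitions are costly, and many experiments allow only a few. How many does learning require?

Cesa-Bianchi, Shalev-Shwartz and Shamir~\cite{CSS10} raised this question for online learning with kernels and unknown noise. They ruled out a single copy, and they obtained $O(\sqrt T)$ regret for analytic losses from a random number of copies. That number is unbounded, because every factor of a monomial is estimated from a separate copy. They left open how to treat losses with no unbiased gradient estimate, such as the hinge loss, and what can be gained from knowing the noise law.

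We answer these questions for noise whose law is not chosen as a function of the current example. Two copies then suffice for every convex Lipschitz loss and every dot-product or radial kernel. If the law is fixed and known, one copy suffices. The table lists the minimax regret with two copies. Every entry is independent of the dimension and is attained in polynomial time.

\begin{center}
\begin{tabular}{llll}
\hline
Loss & Kernel & Unknown noise & Minimax regret\\
\hline
hinge & polynomial, Gaussian, \dots & bounded variance & $\Theta(T\log\log T/\log T)$\\
squared & Gaussian & bounded variance & $T^{3/4+o(1)}$\\
squared & Gaussian & tails $e^{-z^\alpha}$, $1<\alpha\le2$ & $T^{1-\alpha/4+o(1)}$\\
\hline
\end{tabular}
\end{center}

Thus Gaussian kernel regression has almost $\sqrt T$ regret from two copies under any bounded or sub-Gaussian noise, however large the noise is relative to the bandwidth. None of these rates improves if the learner is told the noise law and given any fixed number of copies. In this sense, knowing the noise is worth exactly one copy.

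Our noise model is narrower than that of~\cite{CSS10}, where the law may depend on the current instance. Some restriction is necessary: we show that with such dependence, no fixed number of copies suffices to learn linear classifiers under a non-polynomial loss.

We review earlier work next and define the model in Section~\ref{sec:setting}. Section~\ref{sec:techniques} develops the estimators. Section~\ref{sec:results} gives the algorithm and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:future} lists open problems, and the appendix treats the running time.

\subsection{Related Work}

The journal version~\cite{CSS11} of~\cite{CSS10} adds algorithms that use one or two copies. They are specific to the squared loss and, beyond the linear kernel, need auxiliary information on the noise law. Methods for nested expectations~\cite{BG15,HCH20} handle general losses, but use a number of copies that is unbounded or grows with the accuracy. Bullins, Hazan and Koren~\cite{BHK16} prove impossibility results in the related model of partially observed attributes.

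In statistics, a known noise law is removed by corrected scores or by deconvolution~\cite{Ste89,FT93}. An unknown law can be recovered from two measurements by Kotlarski's identity~\cite{Kot67}; see~\cite{LV98,DHM08,EW12,CK15} for this model. We use the identity in the form of Schennach~\cite{Sch04}, where one of the two errors need only be conditionally centered.

The closest result is that of Capitao-Miniconi, Gassiat and Leh\'ericy~\cite{CGL25}. They estimate a compactly supported density from two measurements, without assuming that the characteristic function of the noise is nonvanishing. Their minimax rate is a power of $\log\log n/\log n$. Like Meister~\cite{Mei07}, they extrapolate a Fourier transform from a neighborhood of the origin, and so do we. Their result concerns i.i.d.\ data in fixed dimension. Its bandwidth carries a factor exponentially small in the dimension, and the estimator solves a nonconvex problem. We never estimate a multivariate distribution. Each gradient is reduced to one-dimensional problems along Gaussian directions, which leads to dimension-free bounds, polynomial running time and guarantees against an adversary.

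We also use online gradient descent~\cite{Zin03}, random Fourier and Maclaurin features~\cite{RR07,KK12}, and stochastic gradients over such features~\cite{DXH14}. Expanding the derivative of the loss in powers of the prediction follows~\cite{CSS10}. The lower bounds use the moment matching method of~\cite{LNS99,CL11}.

\section{Setting}\label{sec:setting}

Instances lie in the unit ball of $\reals^d$. A kernel is specified by a random variable $V\ge0$ in one of two ways:
\[
\text{\emph{dot-product}: } k(x,x')=\E\inner{x,x'}^{V}\quad(V\text{ an integer}),
\qquad
\text{\emph{radial}: } k(x,x')=\E e^{-V\norm{x-x'}^2/2}.
\]
Up to scaling, these are all kernels given by a power series in $\inner{x,x'}$ with nonnegative summable coefficients, and all continuous radial kernels that are positive definite in every dimension~\cite{Sch38}. We call the kernel \emph{analytic} if $\E e^{cV}<\infty$ for some $c>0$. Polynomial, exponential and Gaussian kernels are analytic. For a Gaussian kernel, $V$ is a positive constant.

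Predictors are functions of norm at most $B$ in the reproducing kernel Hilbert space of $k$, so their values lie in $[-B,B]$. For every label $y$, the loss $\ell(\cdot,y)$ is convex and $G$-Lipschitz on this interval. In round $t$ the learner chooses a predictor $f_t$. An example $(x_t,y_t)$ is then generated, and the learner observes
\[
y_t,\qquad \tx_t=x_t+Z_t,\qquad \tx_t'=x_t+Z_t'.
\]
Given the past and $(x_t,y_t)$, the vectors $Z_t,Z_t'$ are independent and centered, with $\E\norm{Z_t}^2,\E\norm{Z_t'}^2\le\sigma^2$. Performance is measured on the clean data:
\[
\Reg=\E\Big[\sum_{t=1}^T\ell(f_t(x_t),y_t)-\min_{\norm f\le B}\sum_{t=1}^T\ell(f(x_t),y_t)\Big].
\]

Let $Q_t$ be the conditional law of $Z_t$. We study two models, and the learner is told which one applies.

\smallskip\noindent\emph{Model F (fixed noise).} All $Q_t$ equal one unknown law $Q$. An adaptive adversary, who may see $f_t$, chooses the examples.

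\smallskip\noindent\emph{Model I (i.i.d.\ examples).} Each example is a fresh draw from an unknown distribution. An adaptive adversary chooses $Q_t$ before the draw of round $t$.

\smallskip
In both models the law of $Z_t'$ may change freely and may depend on the current example. The one-copy impossibility proof in~\cite{CSS10} uses i.i.d.\ examples and a fixed noise law, so it applies to both models.

The noise has \emph{tail exponent} $\alpha\in(1,2]$ if $\int\exp((\norm z/\sigma)^\alpha)\,dQ_t(z)\le2$ for all $t$. By convention, $\alpha=1$ means that only the variance bound is assumed.

Throughout, $T$ is known and large, and $L=\log T$. Constants $c,C$ and asymptotic notation may depend on the loss, the law of $V$, $B$, $\sigma$ and $\alpha$. In the upper bounds on regret they never depend on $d$ or on the adversary.

\section{Techniques}\label{sec:techniques}

The gradient estimator is built in three steps. We write an approximate gradient in terms of products of random features. We express each product through low frequencies $e^{\ii\tau\inner{g,x}}$ along a single direction $g$. Finally we estimate these frequencies from the first copy, and use the second copy only for calibration.

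\subsection{Gradient Descent on Random Features}

Let $\xi=(V,b,g^1,g^2,\dots)$ have independent entries, with $b$ uniform on $[0,2\pi]$ and $g^j\sim N(0,I_d)$. For dot-product and radial kernels respectively, put
\[
\psi(x;\xi)=\prod_{j\le V}\inner{g^j,x},
\qquad
\psi(x;\xi)=\sqrt2\cos\big(\sqrt V\inner{g^1,x}+b\big).
\]
Then $\E[\psi(x;\xi)\psi(x';\xi)]=k(x,x')$ and $\E[\psi(x;\xi)^2\mid V]\le1$. The predictors are therefore exactly the functions $f_w(x)=\E_\xi[w(\xi)\psi(x;\xi)]$ with $\norm w_{L^2}\le B$. We run gradient descent on $w$.

Call $P(a,y)=\sum_{r=0}^n\gamma_r(y)a^r$ a \emph{$\delta$-subgradient} of degree $n$ if
\begin{equation}\label{eq:subgrad}
\ell(a,y)-\ell(a',y)\le P(a,y)(a-a')+\delta\qquad\text{for all }a,a'\in[-B,B]\text{ and all }y.
\end{equation}
Write $\bar\gamma_r=\sup_y|\gamma_r(y)|$ and $\Lambda=1+\sum_r(2B)^r\bar\gamma_r$.

\begin{lemma}\label{lem:poly}
For every $n\ge1$ there is a $(C/n)$-subgradient of degree $n$. Every $\delta$-subgradient of degree $n$ with $\delta\le1$ has $\Lambda\le C^n$.
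\end{lemma}
\begin{proof}
Fix $y$ and extend $\ell$ to a convex $G$-Lipschitz function on $\reals$. Convolve it with the density proportional to $(\sin(ha)/a)^4$, where $h=n/(8eB)$. The result $\ell_h$ is convex and within $C/h$ of $\ell$. Its derivative is bounded by $G$ and has exponential type at most $4h$, so Bernstein's inequality gives $|\ell_h^{(j+1)}|\le G(4h)^j$. On $[-B,B]$, the degree $n$ Taylor polynomial of $\ell_h'$ thus has error at most $G(4hB)^{n+1}/(n+1)!\le G2^{-n}$. It satisfies \eqref{eq:subgrad} with $\delta=C/n$.

For the second claim, take $a'=a\pm B/2$ in \eqref{eq:subgrad} to get $|P|\le G+2/B$ on $[-B/2,B/2]$. A degree $n$ polynomial bounded on a fixed interval has coefficients of size at most $C^n$.
\end{proof}

The vector we wish to estimate is $\nabla_t=P(f_{w_t}(x_t),y_t)\,\psi(x_t;\cdot)$. With $\xi_1,\xi_2,\dots$ independent copies of $\xi$, it equals
\begin{equation}\label{eq:grad}
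\nabla_t(\xi_0)=\sum_{r=0}^n\gamma_r(y_t)\,\E_{\xi_1,\dots,\xi_r}\Big[\prod_{l=1}^r w_t(\xi_l)\prod_{l=0}^r\psi(x_t;\xi_l)\Big].
\end{equation}

\subsection{From Products of Features to Low Frequencies}\label{sec:products}

Fix $\xi_0,\dots,\xi_r$ and put $S=V_0+\dots+V_r$. Let $\epsilon_0,\epsilon_1,\dots$ be independent random signs. We define a direction $g$ and a linear functional $\Lc$ on entire functions $h(\tau)$. For a radial kernel,
\[
g=\frac1{\sqrt S}\sum_{l=0}^r\epsilon_l\sqrt{V_l}\,g^1_l,
\qquad
\Lc h=2^{(r+1)/2}\,e^{\ii\sum_{l\le r}\epsilon_lb_l}\,h(\sqrt S).
\]
For a dot-product kernel, list as $u_1,\dots,u_S$ the Gaussian vectors used by the $r+1$ features, and put
\[
g=\frac1{\sqrt S}\sum_{l=1}^S\epsilon_lu_l,
\qquad
\Lc h=\epsilon_1\cdots\epsilon_S\,\frac{(-\ii\sqrt S)^S}{S!}\,h^{(S)}(0).
\]
If $S=0$, take $g=g_0^1$ and $0^0=1$. In all cases $g$ is standard Gaussian given the $V_l$, $b_l$ and $\epsilon_l$, and
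\begin{equation}\label{eq:ridge}
\prod_{l=0}^r\psi(x;\xi_l)=\E_\epsilon\,\Lc\big(\tau\mapsto e^{\ii\tau\inner{g,x}}\big).
\end{equation}
For radial kernels this follows from $\cos\theta=\E e^{\ii\epsilon_0\theta}$. For dot-product kernels it is the polarization identity $\E[\epsilon_1\cdots\epsilon_S(\sum_l\epsilon_la_l)^S]=S!\prod_la_l$.

The noise may erase all but the lowest frequencies, so we interpolate from those. Let $0<\tau_0\le1$ and let $\zeta$ be a complex number of modulus one. Let $p_1,\dots,p_m$ be the Lagrange basis polynomials for the nodes $\tau_j=\zeta\tau_0j/m$, $j=1,\dots,m$, and put $\lambda_j=\Lc p_j$. For a cutoff $v\in[1,m]$ define
\begin{equation}\label{eq:W}
W=\begin{cases}(4e\sqrt v/\tau_0)^m&\text{for radial kernels,}\\
(4e)^m(\sqrt v/\tau_0)^v&\text{for dot-product kernels.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:interp}
Suppose $S\le v$. Then $|\lambda_j|\le2^{(r+1)/2}W_j$, where the numbers $W_j$ depend only on $m,v,\tau_0$ and sum to at most $W$. Moreover, for real $a$,
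\[
\Big|\Lc(\tau\mapsto e^{\ii\tau a})-\sum_j\lambda_je^{\ii\tau_ja}\Big|\le2^{(r+1)/2}\rho(a),
\qquad
\rho(a)=\frac{(2\sqrt v|a|)^me^{\sqrt v|a|}}{m!}.
\]
If $a$ is a centered Gaussian of variance at most one, then $\norm{\rho(a)}_{L^2}\le(Cv/m)^{m/2}$.
\end{lemma}
\begin{proof}
On the disc $|\tau|\le R$, with $R\ge\tau_0$, we have
\[
|p_j(\tau)|\le\frac{(2Rm/\tau_0)^{m-1}}{(j-1)!\,(m-j)!}.
\]
These bounds sum to at most $(4eR/\tau_0)^m$. For radial kernels take $R=\sqrt v$. For dot-product kernels, Cauchy's estimate gives $|\Lc h|\le(\sqrt S/R)^S\sup_{|\tau|\le R}|h|$, and we take $R=\tau_0$. This proves the first claim.

In both cases $|\Lc h|\le2^{(r+1)/2}\sup_{|\tau|\le\sqrt v}|h|$. On this disc, the Hermite--Genocchi formula bounds the interpolation error of $e^{\ii\tau a}$ by $\rho(a)$. The last claim follows from Cauchy--Schwarz, $\E a^{4m}\le(4m)^{2m}$, $\E e^{4\sqrt v|a|}\le2e^{8v}$ and $v\le m$.
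\end{proof}

\subsection{Calibrating with the Second Copy}\label{sec:calib}

Noise multiplies the mean of $e^{\ii\tau\inner{g,x}}$ by its characteristic function $\phi_Z(\tau)$ in direction $g$. To undo this, let $\phi_X$ be the corresponding function for the instances. In round $t\ge2$, the averages
\[
\hat A(\tau)=\frac1{t-1}\sum_{s<t}e^{\ii\tau\inner{g,\tx_s}},
\qquad
\hat U(\tau)=\frac1{t-1}\sum_{s<t}\ii\inner{g,\tx_s'}\,e^{\ii\tau\inner{g,\tx_s}}
\]
estimate $A=\phi_X\phi_Z$ and $U=\phi_X'\phi_Z$. Kotlarski's identity reads $1/\phi_Z(\tau)=\exp(\int_0^\tau U/A)/A(\tau)$.

The identity needs a path on which $A$ is not small. On the real axis we can guarantee this, for all but a polynomially small fraction of directions, only up to $\tau\approx L^{-1/2}$. If the noise has light tails, then $A$ is analytic, and a well chosen complex ray passes between its zeros and goes farther. This is the source of the improved exponents. We set
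\[
K=(\log L)^2,\quad H=T^{2/K},\quad N=\lceil2\log_2H\rceil+2,\quad\Gamma=H^4N^N,\quad
\tau_0=\frac{L^{1/2-1/\alpha}}{7(1+\sigma)K}.
\]
Note that $H,N,\Gamma=T^{o(1)}$. A \emph{ray} is a segment $[0,\zeta\tau_0]$, where $\zeta=1$ if $\alpha=1$ and $\zeta$ is any $N$th root of unity if $\alpha>1$. We write $[z]_R$ for the projection of a complex number onto the disc of radius $R$.

The update of round $t$ uses one example $(\tx_*,y_*)$. In Model F it is the current example $(\tx_t,y_t)$. In Model I it is $(\tx_s,y_s)$ for a uniformly random $s<t$.

\begin{quote}
\textbf{Subroutine 1: \texttt{Frequency\_Estimate}$(g)$.}
Choose the ray, of direction $\zeta$, that maximizes $\min|\hat A|$. For $\tau$ on this ray put
\[
\iota(\tau)=\Big[\frac{\exp(\int_0^\tau\hat U/\hat A)}{\hat A(\tau)}\Big]_{2H\Gamma},
\]
or $\iota=0$ if that minimum is below $1/(2\Gamma)$. Return $\zeta$ and the function
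\[
\hat e(\tau)=\iota(\tau)\,\big[e^{\ii\tau\inner{g,\tx_*}}\big]_H .
\]
\end{quote}

Let $\E_t$ denote expectation given the past and, in Model F, also given $(x_t,y_t)$.

\begin{lemma}\label{lem:calib}
Fix $2\le t\le T$, a number $u\in[0,1]$ and a function $\chi$ of the label with $|\chi|\le1$. Let $g\sim N(0,I_d)$ be independent of the run and held fixed inside $\E_t$, and put $\tau=u\zeta\tau_0$. Then, uniformly in $t$, $u$ and $\chi$,
\[
\E\Big|\E_t\big[\chi(y_*)\hat e(\tau)-\chi(y_t)e^{\ii\tau\inner{g,x_t}}\big]\Big|^2\le\frac{T^{o(1)}}{t}.
\]
\end{lemma}
The proof is in Section~\ref{sec:calibproof}.

\section{Main Results}\label{sec:results}

\subsection{Algorithm}

\begin{quote}
\textbf{Algorithm 1: Kernel learning from two copies.}

\emph{Parameters:} a $\delta$-subgradient of degree $n$, an integer $m$, and $v\in[1,m]$.

Put $\Upsilon=3H^2\Gamma W\Lambda$, $\eta=B/(\Upsilon\sqrt T)$ and $w_1=w_2=0$. Record the observations of round~1. For $t=2,\dots,T$:
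\begin{enumerate}
\item Predict with $f_{w_t}$, observe $(y_t,\tx_t,\tx_t')$, and select $(\tx_*,y_*)$.
\item Draw fresh $\xi_1,\dots,\xi_n$ and fresh signs $\epsilon$.
\item For any $\xi_0$ and $r\le n$, form $S,g,\Lc$ from $\xi_0,\dots,\xi_r$ as in Section~\ref{sec:products}. With $\zeta,\hat e$ from \texttt{Frequency\_Estimate}$(g)$, define
\[
\hat\Pi_r=\mathbf 1\{S\le v\}\,\mathrm{Re}\sum_{j=1}^m\lambda_j\hat e(\tau_j),
\qquad
\tilde\nabla_t(\xi_0)=\sum_{r=0}^n\gamma_r(y_*)\,\hat\Pi_r\prod_{l=1}^rw_t(\xi_l).
\]
\item Let $w_{t+1}$ be the projection of $w_t-\eta\tilde\nabla_t$ onto the $L^2$ ball of radius $B$.
\end{enumerate}
\end{quote}

Step 3 defines a function of $\xi_0$. It is stored as a finite record and evaluated on demand.

\begin{theorem}\label{thm:general}
In both models, assuming only bounded variance, Algorithm 1 with suitable parameters has $\Reg=o(T)$ for every convex Lipschitz loss and every dot-product or radial kernel. For analytic kernels,
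\[
\Reg=O\Big(\frac{T\log\log T}{\log T}\Big).
\]
More precisely, for analytic kernels there is $c>0$ such that any $\delta$-subgradient of degree $n=\lfloor c\log T/\log\log T\rfloor$ with $\delta\le1$ yields $\Reg\le T\delta+O(Te^{-n})$.
\end{theorem}

\begin{theorem}\label{thm:poly}
Suppose that $\ell(a,y)$ is also a polynomial in $a$, of fixed degree and with bounded coefficients. In both models, Algorithm 1 with suitable parameters achieves
\begin{itemize}
\item $\Reg\le T^{1/2+o(1)}$ for every polynomial kernel, assuming only bounded variance;
\item $\Reg\le T^{1-\alpha/4+o(1)}$ for every Gaussian kernel, if the noise has tail exponent $\alpha\in[1,2]$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:time} shows that these bounds can be attained in time polynomial in $T$ and $d$. The proofs give two further facts about Model F. If $Q$ is known, both theorems hold with a single copy. If $Q$ is unknown, Theorem~\ref{thm:general} needs the second copy only in the first $T^\varepsilon$ rounds, for any fixed $\varepsilon>0$.

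\subsection{Loss Function Examples}

\begin{example}
The hinge, absolute and quantile losses satisfy Theorem~\ref{thm:general}. The regret is measured in the loss itself, with no smoothing.
\end{example}

\begin{example}
The derivative of the logistic loss is analytic near $[-B,B]$, so polynomials of degree $n$ approximate it within $Ce^{-cn}$. For analytic kernels, Theorem~\ref{thm:general} gives regret $T^{1-\Omega(1/\log\log T)}$.
\end{example}

\begin{example}
The squared loss with bounded labels satisfies Theorem~\ref{thm:poly}. Two copies give regret $T^{1/2+o(1)}$ for polynomial kernels of any fixed degree, and for Gaussian kernels when the noise is bounded or sub-Gaussian.
\end{example}

\subsection{More Copies and Known Noise Do Not Help}

In this subsection the learner receives $J$ independent copies per round, where $J$ is any fixed integer. Constants may depend on $J$. The hard examples are i.i.d.\ and one-dimensional.

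\begin{theorem}\label{thm:lower}
In each case below there is a fixed noise law, known to the learner, such that for all large $T$ every learner suffers the stated regret on some distribution of examples.
\begin{enumerate}
\item[(a)] For the hinge loss, any nonconstant dot-product or radial kernel, any $B>1$ and Gaussian noise, $\Reg\ge cT\log\log T/\log T$.
\item[(b)] For the squared loss with labels $\pm1$, any Gaussian kernel, any $\varepsilon>0$ and noise of tail exponent $\alpha\in[1,2]$, $\Reg\ge T^{1-\alpha/4-\varepsilon}$.
\end{enumerate}
\end{theorem}

This completes the table in the introduction. The next theorem treats general losses. It also shows why the noise law cannot be allowed to depend freely on the instance. Let $E_m(\ell)$ be the uniform distance on $[-B,B]$ from $\ell$ to the polynomials of degree less than $m$.

\begin{theorem}\label{thm:lowergeneral}
Consider the linear kernel and a convex Lipschitz classification loss $\ell(ya)$ with $\ell'(0)<0$.
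\begin{enumerate}
\item[(a)] Under a known Gaussian noise law, every learner has worst-case regret at least $cTE_m(\ell)^2$, where $m=\lceil2\log T/\log\log T\rceil$.
\item[(b)] If $\sigma\ge1$ and the noise law of all copies may depend on the instance, every learner has worst-case regret at least $cTE_{J+1}(\ell)^2$. This is linear in $T$ unless $\ell$ is a polynomial of degree at most $J$ on $[-B,B]$.
\end{enumerate}
\end{theorem}

So analyticity of the loss, which is assumed in~\cite{CSS10}, is not needed for learning in our models. A strong form of it is needed for learning at a polynomial rate.

\begin{corollary}\label{cor:entire}
For the kernel and losses of Theorem~\ref{thm:lowergeneral}, in either model, two copies give regret $O(T^{1-c})$ for some $c>0$ if and only if $\ell$ agrees on $[-B,B]$ with an entire function of finite order.
\end{corollary}

\section{Proofs}\label{sec:proofs}

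\subsection{Preliminary Result}

All our upper bounds follow from one inequality. Let $S_n$ be a sum of $n+1$ independent copies of $V$.

\begin{theorem}\label{thm:master}
In both models, Algorithm 1 satisfies
\[
\Reg\le T\delta+C\Lambda T\Big(\sqrt{\Pr(S_n>v)}+(Cv/m)^{m/2}\Big)+\Lambda W\,T^{1/2+o(1)},
\]
where $C$ and the $o(1)$ term do not depend on $n,v,m$.
\end{theorem}
\begin{proof}
Since $|\hat e|\le2H^2\Gamma$, Lemma~\ref{lem:interp} gives $|\hat\Pi_r|\le2^{(r+3)/2}H^2\Gamma W$. The $\xi_l$ are independent and $\norm{w_t}\le B$, so
\begin{equation}\label{eq:second}
\E_t\sup_{\xi_0}|\tilde\nabla_t(\xi_0)|^2\le\Upsilon^2.
\end{equation}
Also $\norm{\nabla_t}\le\Lambda\le\Upsilon$.

Next we bound the bias $b_t=\E_t[\nabla_t-\tilde\nabla_t]$. Holding $\xi_0,\dots,\xi_r$ fixed and averaging over the signs, put
\[
\beta_r(\xi_0,\dots,\xi_r)=\E_t\Big[\gamma_r(y_t)\prod_{l=0}^r\psi(x_t;\xi_l)-\gamma_r(y_*)\hat\Pi_r\Big].
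\]
By \eqref{eq:grad} and Cauchy--Schwarz, $\norm{b_t}\le\sum_rB^r\norm{\beta_r}_{L^2(\xi_0,\dots,\xi_r)}$. The right side does not involve $w_t$, so it does not matter that $w_t$ depends on the calibration data.

The event $S>v$ contributes at most $\bar\gamma_r\sqrt{\Pr(S_n>v)}$ to $\norm{\beta_r}$, because $\E[\psi^2\mid V]\le1$. On the event $S\le v$, identity \eqref{eq:ridge} and Lemma~\ref{lem:interp} give
\[
|\beta_r|\le2^{(r+1)/2}\,\E_\epsilon\Big[\bar\gamma_r\E_t\rho(\inner{g,x_t})+\sum_jW_j\big|\E_t[\gamma_r(y_*)\hat e(\tau_j)-\gamma_r(y_t)e^{\ii\tau_j\inner{g,x_t}}]\big|\Big].
\]
When we integrate over the $\xi_l$, the direction $g$ is standard Gaussian and independent of the run. Lemma~\ref{lem:interp} bounds the first term, and Lemma~\ref{lem:calib} with $\chi=\gamma_r/\bar\gamma_r$ bounds the others. By Minkowski's inequality,
\begin{equation}\label{eq:bias}
\E\norm{b_t}\le C\Lambda\Big(\sqrt{\Pr(S_n>v)}+(Cv/m)^{m/2}+\frac{WT^{o(1)}}{\sqrt t}\Big).
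\end{equation}

Round 1 costs $O(1)$. By \eqref{eq:subgrad}, the regret against $f_w$ in round $t\ge2$ is at most $\delta+\inner{\nabla_t,w_t-w}$. Write $\nabla_t=\tilde\nabla_t+d_t+b_t$, so that the $d_t$ are martingale differences with $\E\norm{d_t}^2\le4\Upsilon^2$. The gradient descent inequality~\cite{Zin03} states that, for all $w$ in the ball simultaneously,
\[
\sum_t\inner{\tilde\nabla_t,w_t-w}\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\norm{\tilde\nabla_t}^2.
\]
The right side has expectation at most $B\Upsilon\sqrt T$. Since $\E\inner{d_t,w_t}=0$,
\[
\E\sup_w\sum_t\inner{d_t,w_t-w}=B\,\E\Big\|\sum_td_t\Big\|\le2B\Upsilon\sqrt T.
\]
The bias contributes at most $2B\sum_t\E\norm{b_t}$. Summing \eqref{eq:bias} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:calib}}\label{sec:calibproof}

\paragraph{Step 1: moments.} Suppose first that $\alpha>1$. Replace $Z_s$ by $0$ whenever $\norm{Z_s}>\sigma(3L)^{1/\alpha}$. This changes the run with probability at most $2T^{-2}$. The quantity in the lemma has fourth moment $T^{o(1)}$, since $|\hat e|\le2H^2\Gamma$ and $\tau_0\le1$, so the replacement costs at most $T^{o(1)}/T$. It preserves every assumption except $\E Z_s=0$, which we do not use.

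Put $M(z)=\exp(4\tau_0|\inner{g,z}|)$ and $\theta=4K\tau_0\le1$. For $\norm x\le1$,
\[
\E_g\big(M(x)M(z)\big)^K\le4\exp\big(\theta^2(1+\norm z^2)\big).
\]
The choice of $\tau_0$ ensures that $\theta^2\norm z^2\le(\norm z/\sigma)^\alpha$ for $\norm z\le\sigma(3L)^{1/\alpha}$. Therefore
\begin{equation}\label{eq:moment}
\int\E_g\big(M(x)M(z)\big)^K\,dQ_s(z)\le C.
\end{equation}
If $\alpha=1$, put $M\equiv1$. In both cases \eqref{eq:moment} holds and $|e^{\ii\tau\inner{g,z}}|\le M(z)$ on every ray. For $\alpha>1$ the latter bound holds on the whole disc $|\tau|\le4\tau_0$.

\paragraph{Step 2: concentration.} In Model F let $\mu$ be the empirical law of $x_1,\dots,x_{t-1}$. In Model I let it be the true law of the instances. Let $\bar Q$ be the average of $Q_1,\dots,Q_{t-1}$, and define
\[
\phi_X(\tau)=\int e^{\ii\tau\inner{g,x}}d\mu(x),\qquad
\phi_Z(\tau)=\int e^{\ii\tau\inner{g,z}}d\bar Q(z),\qquad
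A=\phi_X\phi_Z,\qquad U=\phi_X'\phi_Z.
\]
Fix $g$ and $\tau$, and apply $\E_s$ to the $s$th summand of $\hat A$. The result is a product of an instance factor and a noise factor. In Model F the noise factor does not depend on $s$, and in Model I the instance factor does not. In both models, therefore, these conditional means average to $A$. The same argument applies to $\hat U$ and $U$, because $Z_s'$ is conditionally centered and independent of $Z_s$.

Hence $\hat A'-A'$ and $\hat U-U$ are averages of $t-1$ martingale differences. After integration over $g$, each difference has second moment at most $C$. For $\alpha=1$ this is the variance bound. For $\alpha>1$ it follows from \eqref{eq:moment} and Cauchy--Schwarz. In the case of $\hat U$ we apply Cauchy--Schwarz in $g$ only, and then use the conditional independence of the copies. Consequently
\[
\Delta=\sum_{\text{rays}}\int\big(|\hat A'-A'|+|\hat U-U|\big)\,|d\tau|
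\qquad\text{satisfies}\qquad \E\Delta^2\le CN^2/t.
\]
Since $\hat A(0)=A(0)=1$, we also have $|\hat A-A|\le\Delta$ on every ray.

\paragraph{Step 3: a good ray exists.} For $\alpha>1$, call $g$ \emph{good} if $\int M\,d\mu$, $\int M\,d\bar Q$ and $\E_tM(x_t)$ are all at most $H$. By \eqref{eq:moment} and the inequalities of Jensen and Markov, this fails with probability at most $CH^{-K}=CT^{-2}$. For $\alpha=1$, call $g$ good if
\[
\int|\inner{g,x}|\,d\mu(x)+\int|\inner{g,z}|\,d\bar Q(z)\le\frac1{2\tau_0}.
\]
The left side is $(1+\sigma)$-Lipschitz in $g$ and has mean at most $1+\sigma$. By Gaussian concentration, the condition fails with probability at most $T^{-2}$.

For good $g$ we have $|\phi_X|,|\phi_Z|\le H$ and $|\phi_X'|\le H/\tau_0$ on all rays. When $\alpha>1$ the derivative bound is Cauchy's estimate. We claim that $|A|\ge1/\Gamma$ throughout some ray. For $\alpha=1$ this holds because $|A-1|\le|\phi_X-1|+|\phi_Z-1|\le1/2$.

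For $\alpha>1$ we have $A(0)=1$ and $|A|\le H^2$ on $|\tau|\le4\tau_0$. By Jensen's formula, $A$ has at most $2\log_2H<N$ zeros $z_j$ in $|\tau|\le2\tau_0$. Write $A(\tau)=A_0(\tau)\prod_j(1-\tau/z_j)$. Each linear factor has modulus at least one on $|\tau|=4\tau_0$, so $|A_0|\le H^2$ inside this circle. The function $\log(H^2/|A_0|)$ is nonnegative and harmonic on $|\tau|<2\tau_0$, and equals $2\log H$ at the origin. Harnack's inequality gives $|A_0|\ge H^{-4}$ on $|\tau|\le\tau_0$. One of the $N$ rays makes an angle of at least $\pi/N$ with every $z_j$. On that ray $|1-\tau/z_j|\ge\sin(\pi/N)\ge1/N$, which proves the claim.

\paragraph{Step 4: accuracy of $\iota$.} Let $g$ be good, and suppose $\Delta\le c/(\Gamma H)^2$ for a small constant $c$. On the ray chosen by the subroutine, $|\hat A|\ge3/(4\Gamma)$ and $|A|\ge1/(2\Gamma)$. Thus $|1/\phi_Z|=|\phi_X/A|\le2H\Gamma$, and the clipping in $\iota$ can only reduce the error. Also,
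\[
\int\big|\hat U/\hat A-U/A\big|\,|d\tau|\le2\Gamma\Delta+4\Gamma^2H^2\Delta.
\]
Before clipping, $\phi_Z\iota=(A/\hat A)\exp\int_0^\tau(\hat U/\hat A-U/A)$. Hence $|\phi_Z\iota-1|\le C\Gamma^2H^2\Delta$. For larger $\Delta$ we use $|\phi_Z\iota-1|\le1+2H^2\Gamma$. So for every good $g$,
\begin{equation}\label{eq:iota}
|\phi_Z\iota-1|\le C\Gamma^3H^4\Delta.
\end{equation}

\paragraph{Step 5: conclusion.} We have $|z-[z]_H|\le|z|^{K/2}H^{1-K/2}$ and $H^{K/2}=T$. By \eqref{eq:moment}, removing the clipping of $e^{\ii\tau\inner{g,\tx_*}}$ changes $\hat e$ by $T^{o(1)}/T$ in $L^2$. After this removal, the quantity in the lemma equals
\[
F\cdot(\phi_Z\iota-1)+\iota R,\qquad\text{where } F=\E_t\big[\chi(y_t)e^{\ii\tau\inner{g,x_t}}\big].
\]
Here $R=0$ in Model F, and $R=\frac1{t-1}\sum_{s<t}\chi(y_s)e^{\ii\tau\inner{g,\tx_s}}-F\phi_Z$ in Model I. On each fixed ray, $R$ is a martingale average as in Step 2. Summing over the rays gives $\E|\iota R|^2\le T^{o(1)}/t$.

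For good $g$ we have $|F|\le H$, so by \eqref{eq:iota} the first term contributes $T^{o(1)}/t$. That term has fourth moment $T^{o(1)}$ by \eqref{eq:moment}. The remaining $g$ have probability $O(T^{-2})$, so by Cauchy--Schwarz they contribute $T^{o(1)}/T$. \qed

\subsection{Proof of Theorems~\ref{thm:general} and~\ref{thm:poly}}

We choose the parameters in Theorem~\ref{thm:master}.

\emph{Arbitrary kernels.} Fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:poly}, choose $n$ with $\delta\le\varepsilon$. Choose $v$ and then $m$ so large that the middle term is at most $\varepsilon T$. These choices do not depend on $T$ or $d$, so $\Lambda W=T^{o(1)}$ and $\Reg\le3\varepsilon T$ for large $T$. Letting $\varepsilon$ decrease slowly with $T$ gives $\Reg=o(T)$.

\emph{Analytic kernels.} Lemma~\ref{lem:poly} gives $\Lambda\le C_1^n$. By Chernoff's bound, $v=C_2n$ with $C_2$ large gives $\Pr(S_n>v)\le(eC_1)^{-2n}$. Then $m=\lceil C_3v\rceil$ with $C_3$ large gives $(Cv/m)^{m/2}\le(eC_1)^{-n}$. The middle term is now $O(Te^{-n})$. For $n\le L$ we have $\Lambda W\le L^{C_4n}$, because $1/\tau_0\le L$. With $n=\lfloor L/(4C_4\log L)\rfloor$, the last term is at most $T^{3/4+o(1)}\le Te^{-n}$. Taking $\delta=C/n$ completes the proof of Theorem~\ref{thm:general}.

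\emph{Polynomial losses.} Take $P=\partial\ell/\partial a$, so that $\delta=0$ and $n,\Lambda=O(1)$. For both types of kernel in Theorem~\ref{thm:poly}, $V$ is bounded, so a constant $v$ gives $\Pr(S_n>v)=0$. For a polynomial kernel take $m=\lceil3L/\log L\rceil$. Then $(Cv/m)^{m/2}\le1/T$, and $W=T^{o(1)}$ by \eqref{eq:W}. For a Gaussian kernel take $m=\lceil\alpha L/(2\log L)\rceil$. Then
\[
(Cv/m)^{m/2}=T^{-\alpha/4+o(1)},\qquad
W=L^{(1/\alpha-1/2+o(1))m}=T^{1/2-\alpha/4+o(1)}.
\]
This proves Theorem~\ref{thm:poly}.

\emph{The two variants in Model F.} If $Q$ is known, use $\hat A=\phi_Z$ and $\hat U=0$. The proof of Lemma~\ref{lem:calib} applies with $\mu$ the point mass at $0$ and $\Delta=0$. If instead $\hat A$ and $\hat U$ are frozen after $T^\varepsilon$ rounds, the lemma holds with $\min(t,T^\varepsilon)$ in place of $t$. It then suffices to lower $c$ in Theorem~\ref{thm:general} until $\Lambda W\le T^{\varepsilon/4}$. \qed

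\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Dc_+,\Dc_-$ be distributions on $[-1,1]\times\{\pm1\}$, with risks $F_\pm(f)=\E_{\Dc_\pm}\ell(f(x),y)$. We call them \emph{$m$-matched} if they have the same label distribution and, given each label, the same moments of $x$ of order less than $m$. Their \emph{gap} is
\[
\min_{\norm f\le B}\big(F_+(f)+F_-(f)\big)-\min_{\norm f\le B}F_+(f)-\min_{\norm f\le B}F_-(f).
\]

\begin{lemma}\label{lem:twopoint}
For each $\alpha\in(1,2]$ there is a noise law of tail exponent $\alpha$, Gaussian if $\alpha=2$, with the following property. If $\Dc_\pm$ are $m$-matched with gap $\gamma$, and $C^mm^{-2m/\alpha}\le1/T$, then every learner with $J$ copies has $\Reg\ge T\gamma/8$ under one of them.
\end{lemma}
\begin{proof}
Gelfand and Shilov~\cite[Ch.~IV, \S8]{GS68} show that there are a nonzero function $u$ on $\reals$ and constants $b,C>0$ with
\[
|u^{(j)}(z)|\le C^{j+1}(j!)^{1-1/\alpha}e^{-b|z|^\alpha}\qquad\text{for all }j\ge0.
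\]
For $\alpha=2$ take $u(z)=e^{-z^2}$. By the Leibniz rule, $|u|^2$ satisfies bounds of the same form. Let $q$ be the convolution of $|u|^2$ with $e^{-a|z|^\alpha}$, normalized and symmetrized. We have
\[
0.9|z|^\alpha-C|s|^\alpha\le|z-s|^\alpha\le1.1|z|^\alpha+C|s|^\alpha.
\]
So for small enough $a>0$,
\[
|q^{(j)}(z)|\le C^{j+1}(j!)^{1-1/\alpha}e^{-0.9a|z|^\alpha},
\qquad q(z)\ge ce^{-1.1a|z|^\alpha}.
\]
Rescale $q$ to meet the variance and tail conditions. Only the constants $a,c,C$ change.

Given $x$, the copies have density $h_z(x)=\prod_{l\le J}q(z_l-x)$ at $z\in\reals^J$. Condition on a label and expand $h_z$ in a Taylor series about $x=0$. Since the moments match, the two densities of the observed copies differ by at most
\[
\frac2{m!}\sup_{|x|\le1}|h_z^{(m)}(x)|\le C^m(m!)^{-1/\alpha}\prod_le^{-0.9a(|z_l|-1)_+^\alpha}.
\]
Each density is at least $c\prod_le^{-1.1a(|z_l|+1)^\alpha}$. The $\chi^2$ divergence for one round is therefore at most $C^mm^{-2m/\alpha}\le1/T$. By Pinsker's inequality, the total variation distance over $T$ rounds is below $3/4$.

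For every predictor, the two excess risks are nonnegative and sum to at least $\gamma$. So in each round, the learner's expected excess risks under $\Dc_+$ and $\Dc_-$ sum to at least $\gamma/4$. The regret is at least the cumulative expected excess risk, and the lemma follows.
\end{proof}

\paragraph{Part (a).} Take $\alpha=2$ and $m=\lceil2L/\log L\rceil$. By the lemma, it suffices to find an $m$-matched pair with gap $c/m$.

On $(0,1)$ the function $k(\cdot,1)$ is smooth and positive, has positive derivative, and tends to $1$ at the right endpoint. Choose $x_0\in(0,1)$ with $k(x_0,1)>1/B$, and put $f_0=k(\cdot,1)/k(x_0,1)$. Then $\norm{f_0}<B$ and $f_0(x_0)=1$. Fix $r>0$ with $[x_0-r,x_0+r]\subset(0,1)$.

Let $\Phi$ be the Fej\'er kernel of degree $m-1$, with integral one on $[-\pi,\pi]$. Let $D=C_0m$ for a large integer $C_0$. Define the signed measure $\nu$ as the image of $\sin(Du)\Phi(u)\,du$ under $u\mapsto x_0+r\sin u$. It has total variation at most one and density $O(m)$ near $x_0$. It annihilates polynomials of degree less than $m$, because $D>2m-2$.

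Put $R(u)=f_0(x_0+r\sin u)\Phi(u)$. Then $R(0)=m/(2\pi)$ and $R(-\pi)=O(1/m)$, and Bernstein's inequality gives $\norm{R''}_{L^1}=O(m^2)$. Two integrations by parts yield
\[
I:=\int_{x<x_0}f_0\,d\nu=\int_{-\pi}^0R(u)\sin(Du)\,du=-\frac m{2\pi D}+O\Big(\frac1{mD}+\frac{m^2}{D^2}\Big).
\]
Hence $|I|\ge c$ once $C_0$ and $m$ are large.

Let $\mu$ consist of $|\nu|$ with label $+1$, together with the restriction of $|\nu|$ to $\{x<x_0\}$ with label $-1$. Give $\nu$ the label $+1$, and let $\Dc_\pm$ be $\mu\pm\nu$, divided by their common mass, which is at most $2$. This pair is $m$-matched.

Write $F_\mu,F_\nu$ for the integrals of the hinge loss against $\mu,\nu$. The function $f_0$ minimizes $F_\mu$ pointwise. Indeed, to the right of $x_0$ its loss is zero, and to the left it attains the minimum of $(1-f)_++(1+f)_+$. For small $|h|$, passing from $f_0$ to $(1+h)f_0$ crosses the kink of the loss only where $|x-x_0|=O(|h|)$. Therefore
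\[
F_\mu((1+h)f_0)=F_\mu(f_0)+O(mh^2),\qquad
F_\nu((1+h)f_0)=F_\nu(f_0)-hI+O(mh^2).
\]
Use $(1+h)f_0$ as a comparator for $\Dc_+$ and $(1-h)f_0$ for $\Dc_-$. Before normalization, the gap is at least $2hI-Cmh^2$. The choice $h=I/(Cm)$ gives a gap of at least $c/m$.

\paragraph{Part (b).} The case $\alpha=1$ follows by taking $\alpha$ slightly above $1$, so assume $\alpha>1$. Let $k(x,x')=e^{-\kappa(x-x')^2/2}$. Under $\Dc_\pm$, draw $j$ uniformly from $\{0,\dots,2m-1\}$ and put $x=\cos(\pi j/m)$ and $y=\pm(-1)^j$. The pair is $m$-matched, because $\sum_j(-1)^j\cos(\pi lj/m)=0$ for $0\le l<m$. Also $F_+(f)+F_-(f)=2+2\E f(x)^2\ge2$ for every $f$.

Let $\mathsf T_m(x)=\sum_lt_lx^l$ be the Chebyshev polynomial, and put $f(x)=e^{-\kappa x^2/2}\mathsf T_m(x)$. The functions $e^{-\kappa x^2/2}x^l\sqrt{\kappa^l/l!}$ are orthonormal in the kernel space, so $\norm f^2=\sum_lt_l^2\,l!/\kappa^l\le C^mm^m$. Put $s=\min(B/\norm f,e^{-\kappa/2})$. Since $\mathsf T_m(\cos(\pi j/m))=(-1)^j$,
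\[
F_\pm(\pm sf)\le1-2se^{-\kappa/2}+s^2\le1-se^{-\kappa/2}.
\]
The gap is therefore at least $C^{-m}m^{-m/2}$. Lemma~\ref{lem:twopoint} applies for some $m=(\alpha/2+o(1))L/\log L$, and then the gap is at least $T^{-\alpha/4-o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lowergeneral} and Corollary~\ref{cor:entire}}

We construct an $m$-matched pair with gap at least $cE^2$, where $E=E_m(\ell)$ may be assumed positive. All labels are $+1$. For a measure $\nu$ on $[-1,1]$ put $F_\nu(w)=\int\ell(wx)\,d\nu(x)$. By duality, there is a signed measure $\nu$ of total variation one that annihilates polynomials of degree less than $m$ and has $F_\nu(B)=E$. Note that $F_\nu(0)=0$.

Since $\ell'(0)<0$, there is a small $x_1>0$ such that, for $w\in[0,B]$, the function $\ell(wx_1)$ has slope at most $-c$ and $\ell(-wx_1)$ has slope at least $c$. Fix $[a,b]\subset[0,B]$. By adding to $|\nu|$ an atom of mass at most $G/c$ at $x_1$ or at $-x_1$, we obtain a measure $\mu$ with $F_\mu(a)=F_\mu(b)$. Put
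\[
D_\mu=F_\mu(a)+F_\mu(b)-2F_\mu\Big(\frac{a+b}2\Big).
\]
Convexity gives $F_\mu\ge F_\mu(a)-D_\mu$ on $[-B,B]$. Use $w=a$ as a comparator for $\mu+\nu$ and $w=b$ for $\mu-\nu$. Before normalization, this pair has gap at least
\begin{equation}\label{eq:gap}
F_\nu(b)-F_\nu(a)-2D_\mu\ \ge\ F_\nu(b)-F_\nu(a)-2D_{\bar\mu}.
\end{equation}
Here $\bar\mu$ is $|\nu|$ with both atoms added at full mass, so it does not depend on the interval.

Split $[0,B]$ into $n$ equal intervals. The increments of $F_\nu$ sum to $E$. The terms $D_{\bar\mu}$ sum to at most $C/n$, since $F_{\bar\mu}$ is convex and Lipschitz. With $n=\lceil4C/E\rceil$, some interval makes \eqref{eq:gap} at least $E/(2n)\ge cE^2$. Normalization costs only a constant factor.

Part (a) now follows from Lemma~\ref{lem:twopoint}. For part (b), take $m=J+1$ and let each copy be a random sign with mean $x$. As in~\cite{Hal46}, the probability of any outcome of the $J$ copies is a polynomial in $x$ of degree at most $J$. The observations thus have the same law under $\Dc_+$ and $\Dc_-$, and the last paragraph of the proof of Lemma~\ref{lem:twopoint} applies.

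For the corollary, suppose first that the regret is $O(T^{1-c})$. Part (a) gives $E_m(\ell)\le m^{-c'm}$ for some $c'>0$ and all large $m$. By a theorem of Bernstein and Varga~\cite{Var68}, this holds exactly when $\ell$ extends to an entire function of finite order.

Conversely, for such $\ell$, the degree $n$ Taylor polynomial of $\ell'$ gives $\delta=O(n^{-cn})$ and $\Lambda=O(1)$. Apply Theorem~\ref{thm:master} with $n=\lceil\varepsilon L/\log L\rceil$, $v=n+1$ and $m=\lceil\varepsilon L\rceil$. Then $\delta\le T^{-c\varepsilon+o(1)}$, the middle term is $O(1)$, and $W=T^{O(\varepsilon)}$. A small constant $\varepsilon$ gives the claim. \qed

\section{Future Work}\label{sec:future}

Our rates are optimal for the worst noise law in each class. For milder laws, such as Laplace noise, one would like a two-copy algorithm that adapts to the law and learns the hinge loss at a polynomial, dimension-free rate. Theorem~\ref{thm:lowergeneral}(b) excludes arbitrary dependence of the noise on the instance, but it leaves room for structured dependence, such as an unknown instance-dependent scale. We have not determined the $T^{o(1)}$ factors in Theorem~\ref{thm:poly}. Finally, the polynomial in our running time has high degree, and a practical version of the algorithm remains to be found.

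\appendix

\section{Running Time}\label{app:time}

We count real arithmetic operations, evaluations of elementary functions and of the coefficients $\gamma_r(y)$, and draws of $V$ and of uniform and Gaussian variables. All our parameter choices have $n,v,m=O(L)$ and $\Lambda W\le T$. In particular, $\eta\ge T^{-2}$.

\paragraph{Representation.} Round $t$ stores its observations, the index of $(\tx_*,y_*)$, the signs, the draws $\xi_1,\dots,\xi_n$ and the \emph{numbers} $w_t(\xi_l)$. Only $O(L)$ signs and $O(L)$ Gaussian vectors per draw are ever used. Given this record, evaluating $\tilde\nabla_t$ at a point takes at most $n+1$ calls to Subroutine 1, with no recursion. Each $w_t$ is a stored linear combination of the earlier $\tilde\nabla_s$.

\paragraph{Subroutine 1.} Return $\iota=0$ if one of $|\inner{g,\tx_s}|$, $|\inner{g,\tx_s'}|$ or $M(\tx_s)$ exceeds $T^2$ for some $s<t$. This event has probability $O(T^{-3})$, and it can be added to the exceptional event in Step 5 of Section~\ref{sec:calibproof}. Otherwise $\hat A$, $\hat U$ and their first derivatives are at most $T^6$ on all rays, and we integrate only where $|\hat A|\ge c/\Gamma$. Grids of polynomial size then give the minima and the integrals within $1/T$. This amounts to replacing $\Delta$ by $\Delta+O(1/T)$, so Lemma~\ref{lem:calib} still holds.

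\paragraph{Projection and prediction.} The stored numbers give an explicit bound on $\sup|\tilde\nabla_s|$, namely the one used for \eqref{eq:second}. Summing these bounds and multiplying by $\eta$ bounds the supremum of every iterate, before or after projection, by a quantity of mean at most $B\sqrt T$. If this quantity exceeds $T^3$, which has probability $O(T^{-2})$, we stop learning and predict zero.

Otherwise, Hoeffding's inequality shows that polynomially many draws of $\xi$ give an overestimate of $\norm{w_t-\eta\tilde\nabla_t}$ with error at most $T^{-3}$, except with probability $T^{-3}$. Rescaling by this estimate yields a point of the ball within $T^{-3}$ of the exact projection. This adds $O(T\cdot T^{-3}/\eta)=O(1)$ to the gradient descent inequality. In the same way, $f_{w_t}(x)=\E_\xi[w_t(\xi)\psi(x;\xi)]$ is computed at any given $x$, with root mean square error $1/T$, from polynomially many draws. Predictions are clipped to $[-B,B]$, so these errors and all the failure events together add $O(1)$ to the regret.

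\end{document}
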